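# Counting Invariants of Loops of Order $3\cdot 2^n$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how far loops of order $3\cdot2^n$ can be classified by counting. For every $n\ge35$ we construct two non-isomorphic proper Bol-loops $C_3\rtimes(C_2)^n$ which have equally many proper subloops of each isomorphism type. Bol-loops of this form can also have Weisfeiler–Leman dimension at least $n/2-O(\sqrt n)$. For commutative loops of order $3\cdot2^n$, not required to be Bol-loops, we reach $n-O(n^{3/4})$. Consequently the largest Weisfeiler–Leman dimension is $(1+o(1))\log_2N$ for quasigroups of order at most $N$, and $(\frac14+o(1))\log_2v$ for Latin square graphs with at most $v$ vertices.

**Key words:** Bol-loop; semidirect product; subloop; reconstruction; Latin square; Weisfeiler–Leman dimension.

**2020 Mathematics Subject Classification:** 20N05, 05B15, 05C60

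## 1 Introduction

Wagner and Wopperer [9] obtain Bol-loops $C_3\rtimes(C_2)^n$ from the semidirect product of Birkenmeier and Xiao [1]. Their Theorem 1 asserts that the proper Bol-loops of this form are classified by their number of elements of order 6. For $n\ge3$ this is not correct (Remark 1), so one may look for a finer counting invariant. We give lower bounds for the two natural candidates.

The first is the number of proper subloops of each isomorphism type. For groups in general this is known to be insufficient (Rottlaender [8]). Theorem 1 shows that it is insufficient even for the loops of [9], if $n\ge35$.

The second is the iterated counting of tuples performed by the Weisfeiler–Leman algorithm. A quasigroup of order $N$ has at most $1+\log_2N$ generators in any irredundant generating sequence (Miller [7]), so tuples of this length identify it. Brachter and Schweitzer [2] asked whether bounded length suffices for groups. The recent preprints [10] and [11] show that it does not: the order of growth $\log N$ is attained by groups and by their Latin square graphs. See also [12] for related lower bounds. We know of no earlier determination of the leading constant. Groups of odd order, such as those of class two and prime exponent treated in [10], need at most $\log_3N$ generators and so cannot approach Miller's bound.

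We prove that Miller's bound is asymptotically exact for quasigroups, and we find the leading constant for Latin square graphs (Theorem 3, Corollaries 1 and 2). The extremal examples are commutative loops of order $3\cdot2^n$. For the Bol-loops of [9] we show that the constant lies between $\frac12$ and $1$ (Theorem 2), but we do not determine it.

The idea of hiding a parity is due to Cai, Fürer and Immerman [4], and a linear discrepancy hidden in matrices is also used in [10]. Our way of moving the parity follows the robber strategy of Dawar and Richerby [5]. To reach the constant 1 we spread the parity over the quotients of a long flag of subspaces. In this flag one fixed vector costs one dimension in a single quotient.

A *Bol-loop* is a loop satisfying $x(y(xz))=(x(yx))z$. It is *proper* if it is not associative. Two finite quasigroups $L,L'$ are *$k$-equivalent*, $k\ge1$, if there is a non-empty set $\mathcal F$ of partial maps from $L$ to $L'$, each defined on at most $k$ elements, such that:

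* **(E1)** every $p\in\mathcal F$ extends to an isomorphism between the subquasigroups generated by its domain and its image;
* **(E2)** $\mathcal F$ is closed under restriction;
* **(E3)** if $p\in\mathcal F$ and $|p|<k$, there is a bijection $\beta:L\to L'$ with $p\cup\{(x,\beta x)\}\in\mathcal F$ for all $x\in L$.

For graphs, (E1) requires that $p$ be an isomorphism of induced subgraphs. Let $\kappa(L)$ be the least $k$ such that every quasigroup $k$-equivalent to $L$ is isomorphic to $L$, and define $\kappa$ for graphs in the same way. The set $\mathcal F$ is a winning strategy in Hella's bijective pebble game [6]. Thus $\kappa$ is the *Weisfeiler–Leman dimension*, up to an additive constant depending on conventions (cf. [2], [4]).

A proper subquasigroup contains at most half of the elements. Applying (E3) successively to a short generating sequence therefore gives
$$\kappa(L)\le1+\log_2|L|.\tag{1}$$

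The *Latin square graph* of $L$ has the cells of the multiplication table as vertices. Two cells are adjacent if they share a row, a column or a symbol.

All vector spaces are over $\mathbb F_2$, and $C_3$ is written additively. We identify subsets of a finite set $E$ with vectors in $\mathbb F_2^E$, and $\delta_e$ denotes the vector of $\{e\}$.

## 2 Bol-loops with the same proper subloops

Let $X$ be a vector space of dimension $n$ and $S\subseteq X\setminus\{0\}$. Put $\varepsilon(p)=-1$ for $p\in S$ and $\varepsilon(p)=1$ otherwise. The loop $B(S)$ is $C_3\times X$ with
$$(a,p)(c,q)=(a+\varepsilon(p)c,\ p+q).$$
In the notation of [9] it is the product $C_3\rtimes(C_2)^n$ with trivial $\Phi$ and with $\Psi=\varepsilon$.

**Lemma 1** *$B(S)$ is a Bol-loop, and it is proper if and only if $\varepsilon$ is not a homomorphism. Moreover $B(S)\cong B(S')$ if and only if $gS=S'$ for some $g\in GL(X)$.*

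**Proof** For $x=(a,p)$ and $y=(c,q)$ the map $z\mapsto x(y(xz))$ has the form $(f,t)\mapsto(c'+\varepsilon(q)f,\,q+t)$. It is therefore a left translation, necessarily the one by $x(yx)$. This is the Bol identity. The elements $(a,p),(c,q),(f,t)$ associate exactly when
$$\varepsilon(p+q)f=\varepsilon(p)\varepsilon(q)f,\tag{2}$$
which gives the second assertion.

If $gS=S'$, then $(a,p)\mapsto(a,gp)$ is an isomorphism. Conversely, $C_3\times\{0\}$ is the set of solutions of $x(xx)=1$, so every isomorphism induces some $g\in GL(X)$. Since $p\in S$ holds exactly when all elements of $C_3\times\{p\}$ have square 1, we get $gS=S'$. □

**Remark 1** The loop $B(S)$ has $2(2^n-1-|S|)$ elements of order 6. If $p,q,t$ are linearly independent, then $\{p,q,t\}$ and $\{p,q,p+q\}$ give non-isomorphic proper Bol-loops with equally many such elements. Hence [9, Theorem 1] fails for every $n\ge3$.

The next lemma restricts the linear maps which can occur in Lemma 1.

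**Lemma 2** *Let $X=U\oplus W$ with $\dim U=d\ge20$, and let $u_1,\dots,u_m$ be non-zero vectors of $U$, where $m\le d^2$. There is a set $P\subseteq U\setminus\{0,u_1,\dots,u_m\}$ with the following property. Suppose $S,S'\subseteq X$ agree with $P+W$ outside the cosets $u_e+W$. Then $B(S)$ is proper, and every $g\in GL(X)$ with $gS=S'$ preserves $W$ and induces the identity on $X/W$.*

**Proof** Choose $P$ uniformly at random. An affine permutation $\varphi\ne1$ of $U$ moves at least $2^{d-1}$ points, so there are at least $2^d/6$ disjoint pairs $\{x,\varphi x\}$ with $x\neq\varphi x$. At least $2^{d-3}$ of them avoid $0,u_1,\dots,u_m$. Each of these has exactly one point in $P$ with probability $\frac12$, independently of the others. By Hoeffding's inequality this happens for more than $2^{d-5}>m$ pairs, except with probability at most $\exp(-2^{d-6})$. There are at most $2^{d^2+d}$ affine maps, so one set $P$ works for all $\varphi\ne1$.

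The symmetric difference of $S$ and $S+v$ has at most $m|W|$ elements if $v\in W$. Taking a translation for $\varphi$, we see that it has more than $m|W|$ elements if $v\notin W$. The same holds for $S'$, so $gW=W$. If $g$ induced a map $\varphi\ne1$ on $X/W\cong U$, any one of the pairs above would contradict $gS=S'$.

If $\varepsilon$ were a homomorphism, its kernel would contain some $v\notin W$. Then $S+v=S$, which we have excluded. □

Now let $n\ge35$ and $\dim W=3$. There are 42 ordered pairs of linearly independent functionals on $W$. Take a family $(\lambda_e,\nu_e)_{e\in E}$ of such pairs, with $|E|=n+7$, in which each pair occurs at least once. For $\lambda\in W^*\setminus\{0\}$ put $Z_\lambda=\{e:\lambda_e=\lambda\}$. Let $C\le\mathbb F_2^E$ consist of the words
$$\big(\nu_e(w)+c_{\lambda_e}\big)_{e\in E}\qquad(w\in W,\ c_\lambda\in\mathbb F_2).\tag{3}$$
If $w\ne0$, then $\nu_e(w)$ takes both values on each of the seven sets $Z_\lambda$. Hence non-zero parameters in (3) always give a word of weight at least 6. So the parameters are unique and $\dim C=10$. In $U=\mathbb F_2^E/C$ the images $u_e$ of the vectors $\delta_e$ are distinct and non-zero. The space $X=U\oplus W$ has dimension $n$.

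**Lemma 3** *Let $a,b\in\mathbb F_2^E$. A linear map $T:U\to W$ with $\lambda_e(Tu_e)=a_e$ and $\nu_e(Tu_e)=b_e$ for all $e$ exists if and only if $b$ has even weight and $a$ has even weight on every $Z_\lambda$.*

**Proof** We determine the linear relations between the left-hand sides. A relation is a family $\phi_e\in\langle\lambda_e,\nu_e\rangle$ with $\sum_e\phi_e(Tu_e)=0$ for all $T$. It suffices to test maps $T$ of rank one, so the condition says that $(\phi_e(w))_e\in C$ for all $w\in W$. By (3) this means
$$\phi_e=\nu_eA+\rho_{\lambda_e}$$
for an endomorphism $A$ of $W$ and functionals $\rho_\lambda$.

Adding these equations for the pairs $(\lambda,\nu)$ and $(\lambda,\nu+\lambda)$ gives $\lambda A\in\langle\lambda,\nu\rangle$. This holds for all $\nu\notin\langle\lambda\rangle$, so $\lambda A\in\langle\lambda\rangle$. As $\lambda$ is arbitrary, $A$ is a scalar. Then $\rho_\lambda\in\langle\lambda,\nu\rangle$ for all $\nu\notin\langle\lambda\rangle$, whence $\rho_\lambda\in\langle\lambda\rangle$. Conversely, all such choices of $A$ and $\rho_\lambda$ give relations. These are exactly the stated parity conditions. □

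**Theorem 1** *For every $n\ge35$ there are two non-isomorphic proper Bol-loops $C_3\rtimes(C_2)^n$ which have the same number of proper subloops of each isomorphism type.*

**Proof** Fix $a\in\mathbb F_2^E$ of odd weight on every $Z_\lambda$, and fix $e_0\in E$. Take $P$ from Lemma 2 and put
$$O_e=\{u_e+w:\lambda_e(w)=a_e\},\qquad S_b=(P+W)\cup\bigcup_{e\in E}\{u_e+w\in O_e:\nu_e(w)=b_e\}.$$
We compare $B(S_0)$ and $B(S_{\delta_{e_0}})$. Both are proper by Lemma 2.

Suppose $gS_0=S_{\delta_{e_0}}$. By Lemma 2, $g$ preserves every coset $u_e+W$. Both sets meet this coset in two points, whose sum spans $\ker\lambda_e\cap\ker\nu_e$. Every non-zero vector of $W$ is such a sum, so $g$ fixes $W$ pointwise. Thus $g(u+w)=u+w+Tu$ for a linear map $T$, and $(\nu_e(Tu_e))_e=\delta_{e_0}$. This contradicts Lemma 3, so the loops are not isomorphic.

Every hyperplane $H=\{u+w:\mu(u)+\lambda(w)=0\}$ of $X$ is disjoint from some $O_e$. For $\lambda=0$ this holds because the $u_e$ span $U$. For $\lambda\ne0$ and $e\in Z_\lambda$, the defining functional has the constant value $\mu(u_e)+a_e$ on $O_e$. Since $\sum_{e\in Z_\lambda}u_e=0$, these values add up to 1, so one of them is 1. Order $E$, and let $e(H)$ be the first $e$ with $H\cap O_e=\emptyset$.

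By Lemma 3 there is, for every $e$, a map $g_e\in GL(X)$ which preserves all the sets $O_f$ and sends $S_{\delta_e}$ to $S_{\delta_{e_0}}$. It permutes the hyperplanes $H$ with $e(H)=e$. Hence $H\mapsto H'=g_{e(H)}H$ is a permutation of all hyperplanes. Since $S_0$ and $S_{\delta_e}$ differ only inside $O_e$, we have
$$g_{e(H)}(S_0\cap H)=S_{\delta_{e_0}}\cap H'.$$
So the subloop $C_3\times H$ of the first loop is isomorphic to the subloop $C_3\times H'$ of the second.

A subloop $K$ has order $2^j$ or $3\cdot2^j$, where $j$ is the dimension of its projection to $X$. If $j<n$, it lies in exactly $2^{n-j}-1$ of the subloops $C_3\times H$. Double counting shows that both loops contain equally many copies of $K$. If $j=n$ and $K$ is proper, then $K\cong X$ is associative, and (2) forces $K=\{0\}\times X$. Each loop has exactly one subloop of this kind. □

**Remark 2** The same two sets, viewed as simple binary matroids, are non-isomorphic and have the same hyperplanes up to isomorphism. For the reconstruction of matroids from hyperplanes see Brylawski [3].

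## 3 A parity on a flag of subspaces

We first construct linear equations whose parity stays movable after nearly all of a space has been fixed.

**Lemma 4** *Let $d\ge20$, $4d\le m\le d^2$, and let $s$ be a positive integer with $s^2\ge m+4$. Let $|E|=m$ and $\dim U=\dim W=d$. There are distinct non-zero vectors $u_e\in U$ and functionals $\lambda_e\in W^*$ $(e\in E)$ such that the map*
$$\sigma:\operatorname{Hom}(U,W)\to\mathbb F_2^E,\qquad\sigma(T)=\big(\lambda_e(Tu_e)\big)_{e\in E},$$
*has the following properties.*

*(a) Every $\sigma(T)$ has even weight.*

*(b) For every subspace $D\le U$ with $\dim D\le d-3s$ there is a set $Z\subseteq E$ with $|Z|<2d$ such that, for all $e,f\in E\setminus Z$, some $T$ vanishing on $D$ has $\sigma(T)=\delta_e+\delta_f$.*

**Proof** A space of dimension $p\le d$ has at most $4\cdot2^{s(p-s)}$ subspaces of codimension $s$. Hence $d$ independent uniform vectors in it span a subspace of codimension at least $s$ with probability at most
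$$4\cdot2^{s(p-s)}2^{-sd}\le4\cdot2^{-s^2}\le2^{-m-2}.\tag{4}$$

Choose the $u_e$ independently and uniformly. They fail to be distinct and non-zero with probability at most $m^22^{-d}<\frac14$. By (4) we can fix them so that, in addition, any $d$ of them span a subspace of codimension less than $s$.

Next choose $c^1,\dots,c^d$ independently and uniformly from $\{c\in\mathbb F_2^E:\sum_ec_eu_e=0\}$. For $I\subseteq E$ put $v_I^i=\sum_{e\in I}c^i_eu_e$. The vectors $v_I^1,\dots,v_I^d$ are independent and uniform in
$$\langle u_e:e\in I\rangle\cap\langle u_e:e\notin I\rangle.$$
If $d\le|I|\le m-d$, this space has codimension less than $2s$. By (4) we can fix the $c^i$ so that
$$\dim\langle v_I^1,\dots,v_I^d\rangle>d-3s\quad\text{whenever}\quad d\le|I|\le m-d.\tag{5}$$

Identify $W$ with $\mathbb F_2^d$ and set $\lambda_e(w)=\sum_ic^i_ew_i$. If $T_1,\dots,T_d$ are the coordinates of $T$, then
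$$\sum_{e\in I}\lambda_e(Tu_e)=\sum_iT_i(v_I^i).\tag{6}$$
Taking $I=E$ proves (a).

For (b), let $\mathcal N$ be the orthogonal complement of $\{\sigma(T):TD=0\}$. By (6), a set $I$ belongs to $\mathcal N$ exactly when all $v_I^i$ lie in $D$. Hence $E\in\mathcal N$, and by (5) every $I\in\mathcal N$ has $|I|<d$ or $|I|>m-d$. Since $2d\le m-d$, the members of size less than $d$ form a subspace. Let $Z$ be their union. Each element of $Z$ lies in half of them, so their average size is $|Z|/2$. Thus $|Z|<2d$.

If $e,f\notin Z$, every member of $\mathcal N$ contains both or neither. Therefore $\delta_e+\delta_f\in\mathcal N^\perp$, as required. □

Let $V=U_0\oplus\dots\oplus U_r$ with $\dim U_j=d\ge20$. Put $V_j=U_0\oplus\dots\oplus U_j$ and $V_{-1}=0$, and write $x_j$ for the $U_j$-component of $x$. We use the group
$$\Gamma=\{g\in GL(V):(g-1)V_j\subseteq V_{j-1}\text{ for all }j\}.$$
For $g\in\Gamma$ and $1\le j\le r$ there is a linear map $g_j:U_j\to U_{j-1}$ with
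$$(gx)_j=x_j,\qquad(gx)_{j-1}=x_{j-1}+g_jx_j\qquad(x\in V_j).\tag{7}$$
It follows that $(gh)_j=g_j+h_j$.

Let $E=E_1\cup\dots\cup E_r$, where $4d\le|E_j|\le d^2$ and $|E_j|+4\le s^2$. The sets $E_j$ may overlap. For every *level* $j=1,\dots,r$ take $u_{e,j}\in U_j$ and $\lambda_{e,j}\in U_{j-1}^*$ $(e\in E_j)$ from Lemma 4. Define a homomorphism $\chi:\Gamma\to\mathbb F_2^E$ by
$$\chi(g)_e=\sum_{j:\ e\in E_j}\lambda_{e,j}(g_ju_{e,j}).$$
By Lemma 4(a),
$$\chi(g)\text{ has even weight for every }g\in\Gamma.\tag{8}$$

For a subspace $A\le V$ let $\Gamma_A$ be its pointwise stabiliser in $\Gamma$. Write $e\sim_Af$ if $\delta_e+\delta_f\in\chi(\Gamma_A)$. This is an equivalence relation on $E$. Put $A_j=\{x_j:x\in A\cap V_j\}$, so that
$$\dim A=\dim A_0+\dots+\dim A_r.\tag{9}$$
We call a level $j\ge1$ *free* for $A$ if $\dim A_j\le d-3s$.

**Lemma 5** *If $j$ is free for $A$, then a unique class $H_j(A)$ of $\sim_A$ contains all but fewer than $2d$ elements of $E_j$.*

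**Proof** Let $T:U_j\to U_{j-1}$ vanish on $A_j$. The map $x\mapsto Tx_j$ on $V_j$ vanishes on $A\cap V_j$. It therefore extends to a linear map $\tilde T:V\to U_{j-1}$ which vanishes on $A$. Then $g=1+\tilde T$ lies in $\Gamma_A$, with $g_j=T$ and $g_i=0$ for $i\ne j$. Lemma 4(b) now gives the class. It is unique because $|E_j|\ge4d$. □

Let $M$ be a further vector space and $\Omega=C_3\times(V\oplus M)$. The group $\Gamma$ acts on $\Omega$ through the $V$-component. Let $\pi:\Omega\to V$ be the projection.

**Proposition 1** *Let $k\geq1$. Suppose that every $A\le V$ with $\dim A\le k$ has a free level, and that $H_j(A)$ is the same for all its free levels $j$. Let $L_b$ $(b\in\mathbb F_2^E)$ be loops on $\Omega$ such that:*

*(i) $\pi$ is a homomorphism from each $L_b$ to $V$;*

*(ii) every $g\in\Gamma$ is an isomorphism from $L_b$ to $L_{b+\chi(g)}$;*

*(iii) for fixed $x,y\in\Omega$, the product $xy$ in $L_b$ depends on at most one coordinate of $b$.*

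*Then $L_{\delta_{e_0}}$ and $L_0$ are $k$-equivalent for some $e_0\in E$.*

**Proof** Write $H(A)$ for the common class $H_j(A)$. Let $A\le A'$ with $\dim A'\le k$. A level $j$ free for $A'$ is free for $A$, and $\sim_{A'}$ refines $\sim_A$. Both $H(A)$ and $H(A')$ contain more than half of $E_j$, so $H(A')\subseteq H(A)$. Also $H(hA)=H(A)$ for $h\in\Gamma$, since $(hA)_j=A_j$ and conjugate subgroups have the same image under $\chi$.

Fix $e_0\in H(0)$. Let $\mathcal F$ consist of the restrictions $g|_Y$, where $Y\subseteq\Omega$, $|Y|\le k$, $g\in\Gamma$ and
$$\chi(g)=\delta_{e_0}+\delta_e\quad\text{for some }e\in H(A),\qquad A=\langle\pi Y\rangle.$$
This set contains the empty map, and (E2) follows from the monotonicity of $H$. Fix $g,Y,A,e$ as displayed.

For (E1), choose $f\in H(A)\setminus\{e\}$ and $h\in\Gamma_A$ with $\chi(h)=\delta_e+\delta_f$. Then $g$ maps $L_{\delta_{e_0}}$ isomorphically onto $L_{\delta_e}$, and $gh$ maps it onto $L_{\delta_f}$. These maps coincide on the subloop $\pi^{-1}A$. Hence the multiplications of $L_{\delta_e}$ and $L_{\delta_f}$ agree on $\pi^{-1}(gA)$. By (iii), each product in $L_0$ equals the corresponding product in $L_{\delta_e}$ or in $L_{\delta_f}$. Therefore $g$ embeds the subloop $\pi^{-1}A$ of $L_{\delta_{e_0}}$ into $L_0$.

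For (E3), assume $|Y|<k$ and let $O$ be an orbit of $\Gamma_A$ on $\Omega$. The set $H(A+\langle\pi x\rangle)\subseteq H(A)$ is the same for all $x\in O$. Choose $f$ in it, and choose $h\in\Gamma_A$ with $\chi(h)=\delta_e+\delta_f$. Define $\beta=gh$ on $O$. For $x\in O$ the restriction of $gh$ to $Y\cup\{x\}$ belongs to $\mathcal F$ and extends $g|_Y$. Since $\beta$ maps each orbit $O$ bijectively onto $gO$, it is a bijection of $\Omega$. □

## 4 Loops of large Weisfeiler–Leman dimension

A flag with one level can be built into the loops $B(S)$.

**Theorem 2** *For all sufficiently large $n$ there are two non-isomorphic proper Bol-loops $C_3\rtimes(C_2)^n$ which are $k$-equivalent for some $k\ge n/2-5\sqrt n$.*

**Proof** In Section 3 take
$$r=1,\quad d=\lfloor n/2\rfloor,\quad|E|=4d,\quad s=\big\lceil\sqrt{4d+4}\,\big\rceil,\quad\dim M=n-2d,\quad k=d-3s.$$
Then $k\ge n/2-5\sqrt n$ for large $n$, and the only level is free for every subspace of dimension at most $k$. Apply Lemma 2 to $U=U_1$, $W=U_0\oplus M$ and the vectors $u_{e,1}$. Put
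$$S_b=(P+W)\cup\bigcup_{e\in E}\{u_{e,1}+w:\ w\in W,\ \lambda_{e,1}(w_0)=b_e\},$$
where $w_0$ is the $U_0$-component of $w$. By (7), $gS_b=S_{b+\chi(g)}$ for $g\in\Gamma$. Hence the proper Bol-loops $B(S_b)$ satisfy (i)–(iii), and $B(S_0)$ is $k$-equivalent to some $B(S_{\delta_{e_0}})$.

Suppose $g\in GL(U\oplus W)$ maps $S_0$ to $S_b$. By Lemma 2 it induces the identity modulo $W$. For $u\in U$ let $Tu$ be the $U_0$-component of $gu$. Since $u_{e,1}\in S_0$, we get $\lambda_{e,1}(Tu_{e,1})=b_e$ for all $e$. So $b$ has even weight by Lemma 4(a). By Lemma 1 the two loops are not isomorphic. □

To couple several levels we use a factor set. For large $n$ put
$$r=\lfloor n^{1/4}\rfloor,\quad d=\Big\lfloor\frac n{r+4}\Big\rfloor,\quad s=\big\lceil\sqrt{4dr+4}\,\big\rceil,\quad\dim M=n-(r+1)d\ge3d.$$
Form a multigraph on $\{1,\dots,r\}$ with $4d$ edges between $i$ and $j$ whenever $|i-j|\ge2$. Let $E$ be its edge set and $E_j$ the set of edges at $j$. For large $n$ we have $4d\le|E_j|\le4dr\le d^2$, so Section 3 applies.

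Let $X=V\oplus M$. The *leading term* $\ell(x)$ of $x\in X$ is the last non-zero vector among $x_0,\dots,x_r$, and $\ell(x)=0$ for $x\in M$. There are $t<(r+1)2^d$ non-zero leading terms, and $2t\le t^2<|M|$. We can therefore attach to them pairwise disjoint sets $Y_u\subseteq M\setminus\{0\}$ of sizes $1,2,\dots,t$.

For $b\in\mathbb F_2^E$ let $R_b$ consist of the following triples $(x,y,x+y)$ and all their permutations:

* **(I)** those with $\ell(y)\ne0$ and $x\in Y_{\ell(y)}$;
* **(II)** those for which some edge $e$ with ends $i<j$ satisfies
$$\ell(x)=u_{e,i},\qquad\ell(y)=u_{e,j},\qquad\lambda_{e,i}(x_{i-1})+\lambda_{e,j}(y_{j-1})=b_e.$$

Both conditions are unchanged when $y$ is replaced by $x+y$; for (II) this uses $j\ge i+2$. In (II) the leading terms determine $e$.

Define $\theta_b(x,y)=1\in C_3$ if $(x,y,x+y)\in R_b$, and $\theta_b(x,y)=0$ otherwise. No triple of $R_b$ contains 0, so
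$$(a,x)(c,y)=\big(a+c+\theta_b(x,y),\ x+y\big)$$
defines a commutative loop $Q_b$ of order $3\cdot2^n$. Let $\rho_b(x)$ be the number of $y$ with $\theta_b(x,y)=1$.

**Lemma 6** *For large $n$ we have $\rho_b(x)<2^{n-3}$. If $\rho_b(x)=\rho_{b'}(x')$, then $\ell(x)=\ell(x')$.*

**Proof** For fixed $x$, the vectors $y$ counted by $\rho_b(x)$ have at most $2|E|+2$ different leading terms. Each leading term belongs to at most $2^{n-d}$ vectors. Since $|E|\le d^3$, the inequality follows.

Condition (II) does not involve the $M$-components, so it contributes a multiple of $|M|$ to $\rho_b(x)$. For $x\in M$ the same is true of (I). If $\ell(x)=u\ne0$, then (I) contributes the $2|Y_u|$ vectors of $Y_u\cup(x+Y_u)$. Thus the residue of $\rho_b(x)$ modulo $|M|$ determines $\ell(x)$. □

We call the rows, columns and symbol classes of a Latin square its *lines*. A cell off a line has exactly two neighbours on it, and two cells of a line have exactly two common neighbours off it. Hence every clique of size at least 5 lies in a line. For order at least 5 the graph therefore determines the lines. It also determines their three classes, since two distinct lines are disjoint exactly when they belong to the same class.

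**Lemma 7** *Let $n$ be large. If the Latin square graphs of $Q_0$ and $Q_b$ are isomorphic, then $b$ has even weight.*

**Proof** Negate the $C_3$-component of the symbols. The cells of $Q_b$ then become the triples $((a,x),(c,y),(f,z))$ with
$$x+y+z=0,\qquad a+c+f+\theta_b(x,y)=0.\tag{10}$$
This set is invariant under permuting the three entries. So we may assume that the isomorphism preserves each class of lines. It is then given by permutations $\alpha_1,\alpha_2,\alpha_3$ of $\Omega$, one for each entry.

Two rows $(a,x)$ and $(a',x')$ determine a permutation of the columns, by matching equal symbols. Its order divides 3 if $x=x'$. Otherwise its order is even, since it induces the translation by $x+x'$ on $X$. Hence $\alpha_1$ permutes the fibres $C_3\times\{x\}$, and by symmetry so do $\alpha_2$ and $\alpha_3$.

The induced permutations of $X$ satisfy $\bar\alpha_1x+\bar\alpha_2y=\bar\alpha_3(x+y)$. Therefore $\bar\alpha_ix=gx+t_i$ for one $g\in GL(X)$ and vectors $t_i$. Every permutation of $C_3$ is affine, so
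$$\alpha_i(a,x)=\big(\eta_i(x)a+f_i(x),\ \bar\alpha_ix\big),\qquad\eta_i(x)=\pm1.$$
Varying $a$ and $c$ in (10) shows that $\eta_1(x)=\eta_2(y)=\eta_3(x+y)$ for all $x,y$. These signs thus have a common value $\eta$, and
$$h(x,y):=f_1(x)+f_2(y)+f_3(x+y)=\eta\,\theta_0(x,y)-\theta_b(\bar\alpha_1x,\bar\alpha_2y).$$

We claim that $h=0$. By Lemma 6, for each $x$ fewer than $2^{n-2}$ vectors $y$ have $h(x,y)\ne0$. Given $x\neq x'$, we can therefore choose $y$ such that $h$ vanishes on $\{x,x'\}\times\{y,y'\}$, where $y'=y+x+x'$. Then
$$0=h(x,y)+h(x,y')-h(x',y)-h(x',y')=2\big(f_1(x)-f_1(x')\big).$$
So $f_1$ is constant, and by symmetry so are $f_2$ and $f_3$. Hence $h$ is constant, and the constant is 0.

It follows that $(\bar\alpha_1,\bar\alpha_2,\bar\alpha_3)$ maps $R_0$ onto $R_b$. Thus $\rho_b(\bar\alpha_ix)=\rho_0(x)$, and Lemma 6 gives $\ell(gx+t_i)=\ell(x)$. Taking $x=0$ shows $t_i\in M$. So $g$ preserves leading terms, and it induces an element $\bar g\in\Gamma$ on $X/M\cong V$.

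For an edge $e$ with ends $i<j$, the triple $(u_{e,i},u_{e,j},u_{e,i}+u_{e,j})$ belongs to $R_0$. Its image belongs to $R_b$, which by (7) means $\chi(\bar g)_e=b_e$. Hence $b=\chi(\bar g)$, and (8) completes the proof. □

**Theorem 3** *For all sufficiently large $n$ there are two commutative loops of order $3\cdot2^n$ which are $k$-equivalent for some $k=n-O(n^{3/4})$ and whose Latin square graphs are not isomorphic. In particular the loops are neither isomorphic nor isotopic.*

**Proof** Put $k=(r-3)(d-3s)$. Since $d=O(n^{3/4})$ and $s=O(\sqrt n)$, we have $k=n-O(n^{3/4})$. By (9), a subspace $A\le V$ of dimension at most $k$ has at least four free levels.

Let $i,j$ be free for $A$, with $|i-j|\ge2$. Each of $H_i(A)$ and $H_j(A)$ omits fewer than $2d$ of the $4d$ edges between $i$ and $j$. So these classes meet, and hence they are equal. The smallest free level differs by at least 2 from all the others, except possibly the second. The second differs by at least 2 from the fourth. Thus $H_j(A)$ is the same for all free levels.

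The elements of $\Gamma$ preserve leading terms and fix $M$ pointwise. By (7), $gR_b=R_{b+\chi(g)}$. Whether a given triple lies in $R_b$ depends on at most one coordinate of $b$. So the loops $Q_b$ satisfy (i)–(iii), and Proposition 1 shows that $Q_0$ is $k$-equivalent to some $Q_{\delta_{e_0}}$. By Lemma 7 their Latin square graphs are not isomorphic. □

**Corollary 1** *The maximum of $\kappa(L)$ over all quasigroups of order at most $N$ lies between $\log_2N-O((\log N)^{3/4})$ and $\log_2N+1$. The same holds for commutative loops.*

**Proof** Use (1), and apply Theorem 3 to the largest $n$ with $3\cdot2^n\le N$. □

**Corollary 2** *The maximum of $\kappa(G)$ over all Latin square graphs with at most $v$ vertices lies between $\frac14\log_2v-O((\log v)^{3/4})$ and $\frac14\log_2v+O(1)$.*

**Proof** If two loops are $2k$-equivalent, their Latin square graphs are $k$-equivalent. Indeed, let the members of $\mathcal F$ act on both coordinates of at most $k$ cells. Two applications of (E3) give the required bijection of cells, of the form $(x,y)\mapsto(\beta x,\beta_xy)$. The lower bound now follows from Theorem 3, applied to the largest $n$ with $9\cdot4^n\le v$.

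For the upper bound we adapt Miller's generator argument [7]. We may assume that $G$ comes from a loop $L$ of order $N\ge5$. Fix $a\ne1$ in $L$. Take the cells $(1,1),(1,a),(a,1)$ and at most $\lceil\frac12\log_2N\rceil$ further cells whose coordinates generate $L$.

By the description of lines through cliques of size 5, the relations "same row", "same column" and "same symbol" are defined by fixed first-order formulas. Their parameters are the first three chosen cells.

Let $G'$ be $k$-equivalent to $G$, where $k$ exceeds the number of chosen cells by a sufficiently large absolute constant. Fix $p\in\mathcal F$ whose domain is the set of chosen cells. By induction using (E3), each $q\in\mathcal F$ preserves formulas of quantifier depth at most $k-|q|$. Call a cell $z$ *determined* if exactly one $z'$ satisfies $p\cup\{(z,z')\}\in\mathcal F$.

Suppose $z$ is the intersection of two lines of different classes through determined cells $z_1,z_2$. Any choice of $z'$ extends to $z_1,z_2$, and their images are forced. The formula defining $z$ from $z_1,z_2$ is preserved, and so is the uniqueness of its solution. Hence $z$ is determined.

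Let $K$ be the set of $x\in L$ for which $(x,1)$ is determined. The preceding paragraph shows that $x\in K$ exactly when $(1,x)$ is determined. It then shows that $(x,y)$ is determined exactly when $x,y\in K$, and that in this case $xy\in K$. So $K$ is a subloop containing the generators, and every cell is determined.

The bijection supplied by (E3) for $p$ therefore agrees on any two cells with a member of $\mathcal F$. It is thus an isomorphism, and $\kappa(G)\le\frac12\log_2N+O(1)\le\frac14\log_2v+O(1)$. □
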